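# Overlapping Aliases in Slow-Sampled System Identification: Three Sharp Thresholds for Informative Multisines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under slow sampling, several frequencies of a multisine can fall on one spectral line. This letter determines how many lines are needed for the steady-state output samples to distinguish all stable single-input single-output systems of order $n$. The model set consists of all such strictly proper systems ($n_\theta=2n$ parameters) or all such proper systems ($n_\theta=2n+1$). When fewer than $n_\theta$ lines are free of overlap, there are three sharp thresholds. An exactly tuned input can succeed with $n_\theta$ lines. With fewer than $n_\theta+2\lfloor n/2\rfloor$ lines, independent uniform phases fail with probability one, whatever the frequencies and amplitudes, and an explicit design shows that this bound is exact. Success for almost all amplitudes and phases occurs if and only if there are at least $n_\theta+2n$ lines.

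***Index terms:*** Frequency-domain system identification; Aliasing; Informative experiments.

## I. Introduction

An experiment is informative for a model set if no two models in the set respond to it in the same way. This property is necessary for an estimator to be consistent whichever model generated the data. For a rational model with $n_\theta$ parameters and a multisine without aliasing, $n_\theta$ spectral lines are necessary and sufficient [2], [3].

González, van Haren, Oomen and Rojas [1] studied multisines that are sampled too slowly for the Nyquist–Shannon condition to hold. They proved that the prediction error method is consistent under an identifiability condition, even if input frequencies overlap after aliasing. They then summarized this condition by a counting rule: there should be as many aliased lines as parameters. The rule is valid when only lines free of overlap are counted, but the simulation study in [1] also counts overlapped lines. The subsequent frequency response analysis in [4] excludes overlap, and the method in [5] separates overlapped contributions through a smoothness assumption.

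Related counts are known for other nonlinear models. With $d$ parameters, $2d+1$ generic experiments or linear measurements separate all pairs of distinguishable models [6], [7]. A prescribed point of an algebraic model is determined by $d+1$ generic measurements [8]. In phase retrieval, an open set of injective measurements can exist below the known generic bound [9], [10]. These results do not give lower bounds for aliased lines, which involve a few fixed frequencies and only have to separate real, stable systems.

This letter establishes how far the counting rule can be extended to overlapped lines. It treats the full sets of stable strictly proper or proper models of order $n$, in the case where fewer than $n_\theta$ lines are free of overlap. The contributions are the following.

- **C1** We construct an informative input with exactly $n_\theta$ lines, the smallest possible number, in which every sinusoid overlaps with another.
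- **C2** We prove that with fewer than $n_\theta+2\lfloor n/2\rfloor$ lines, the input is uninformative for almost all phases, for every choice of frequencies and amplitudes. We attain this bound with a design that tolerates arbitrary amplitudes and an open set of phases.
- **C3** For every set of frequencies, we prove that almost all amplitudes and phases are informative if and only if there are at least $n_\theta+2n$ lines.

The main result is C2, which places the threshold near $3n$, between the parameter count $2n$ and the dimension $4n$ of the set of model pairs. The sufficiency half of C3 adapts the standard dimension argument used in [6], [7], [9].

Section II sets up the problem. Sections III, IV and V prove C1, C2 and C3, respectively. Section VI gives two examples, and Section VII contains the conclusions.

*Notation:* $\mathcal P_d$ is the space of real polynomials in $p$ of degree less than $d$. A polynomial is Hurwitz if all its roots have negative real part. For a finite set $X$ with a conjugation $x\mapsto\bar x$, we write
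$$\mathbb V(X)=\{\mathbf v\in\mathbb C^X: v_{\bar x}=\overline{v_x}\text{ for all }x\in X\}.$$
This is a real vector space of dimension $|X|$. "Almost all" refers to Lebesgue measure.

## II. Problem formulation

Fix $n\ge1$ and $m\in\{n-1,n\}$. The model set $\mathcal M$ consists of the transfer functions $G=B/A$ with $A,B$ real and coprime, $A$ monic and Hurwitz of degree $n$, and $\deg B\le m$. The free coefficients form a vector $\boldsymbol\theta$ of length $n_\theta=n+m+1$.

The input is
$$u(t)=a_0+\sum_{\ell=1}^M a_\ell\cos(\omega_\ell t+\phi_\ell)=\sum_{z\in Z}c_ze^{zt},\tag{1}$$
with distinct $\omega_\ell>0$ and with $a_\ell>0$ for $\ell\ge1$. The set $Z$ consists of the points $\pm\mathrm i\omega_\ell$, together with $0$ if an offset $a_0\ne0$ is present. Thus $c_{\pm\mathrm i\omega_\ell}=\frac{a_\ell}{2}e^{\pm\mathrm i\phi_\ell}$, and choosing amplitudes and phases amounts to choosing $\mathbf c\in\mathbb V(Z)$ with no zero entry.

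As in [1], the data are $y(kh)=x(kh)+v(kh)$, $k=1,2,\dots$, where $x$ is the steady-state response of the true system $G_0\in\mathcal M$. The noise $v$ is i.i.d., with zero mean and finite variance. The sampling frequency is $\Omega=2\pi/h$.

A *line* is a maximal subset $C\subseteq Z$ on which $e^{zh}$ has a constant value $\lambda_C$. It is *clean* if $|C|=1$ and *overlapped* otherwise. Let $\mathcal L$ be the set of lines, and put
$$r=\text{number of lines},\qquad s=\text{number of clean lines}.$$
Positive and negative frequencies are both counted, so $r$ is the rank of the matrix $\boldsymbol\Phi_{\boldsymbol\zeta}$ in [1]. Conjugation permutes the lines and fixes at most two of them, namely those with $\lambda_C=\pm1$.

The sampled steady-state response of $G$ is
$$\sum_{C\in\mathcal L}L_C(G)\lambda_C^k,\qquad L_C(G):=\sum_{z\in C}c_zG(z).\tag{2}$$
Since the $\lambda_C$ are distinct, this sequence determines, and is determined by, the vector $\mathbf L(G)=(L_C(G))_C\in\mathbb V(\mathcal L)$.

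We call the input *informative* if $\mathbf L$ is injective on $\mathcal M$. Equivalently, the identifiability condition of [1, Thm. 4.2] holds on $\mathcal M$ for every true system. By that theorem, the least-squares prediction error estimate over a compact parameter set containing the true parameter then converges to it with probability one. If the input is uninformative, two distinct systems generate data with the same distribution, and no estimator is consistent for both.

Let $\mathcal D$ be the set of functions $D=B/A$ with $A$ real, monic and Hurwitz of degree $2n$, and $0\ne B\in\mathcal P_{n_\theta}$. We call $D$ *invisible* if $\mathbf L(D)=\mathbf 0$.

**Lemma 2.1.**

(a) If no $D\in\mathcal D$ is invisible, then the input is informative, and the asymptotic information matrix is positive definite at every model in $\mathcal M$.

(b) Suppose that $B/A\in\mathcal D$ is invisible, $A$ and $B$ are coprime, and $A$ has distinct roots, at least two of which are real if $n$ is odd. Then the input is uninformative.

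*Proof.* (a) The difference of two distinct models belongs to $\mathcal D$, which gives injectivity. The derivative of a model $B/A$ in a nonzero parameter direction is $(\dot BA-B\dot A)/A^2$. It is nonzero because $A,B$ are coprime and $\deg\dot A<n$, so it is some $D\in\mathcal D$. By (2), the quadratic form of the information matrix in that direction is a positive multiple of $\sum_C|L_C(D)|^2>0$.

(b) The assumption on the roots gives $A=A_1A_2$ with real, monic, coprime factors of degree $n$. Partial fractions yield $B/A=G_1-G_2$, where $G_i$ has denominator $A_i$ and numerator degree at most $m$. All residues are nonzero, so $G_1$ and $G_2$ are distinct elements of $\mathcal M$. They satisfy $\mathbf L(G_1)=\mathbf L(G_2)$. ∎

If $s\ge n_\theta$, the numerator of an invisible $D$ would have $n_\theta$ roots, so the input is informative. This is the classical case. Our subject is the remaining case $s<n_\theta$.

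For later use, we mark two distinct nonzero points $z_C,z_C'$ in every overlapped line $C$, in such a way that
$$z_{\bar C}=\overline{z_C'},\qquad z'_{\bar C}=\overline{z_C}.\tag{3}$$
If $C\ne\bar C$, choose the points in one of the two lines and let (3) define them in the other. If $C=\bar C$, choose a conjugate pair.

## III. An overlapped input with the minimum number of lines

Overlap does not by itself force any additional lines. The following theorem is Contribution C1.

**Theorem 3.1.** No input with $r<n_\theta$ is informative. Conversely, for any $h>0$, define
$$\nu_j=\frac\Omega2\Big(\sqrt{j^2+2}-j\Big),\qquad \nu_j'=\frac\Omega2\Big(\sqrt{j^2+2}+j\Big),$$
and let
$$u(t)=a_0+\sum_{j=1}^n a_j\big[\cos(\nu_jt+\phi_j)-\cos(\nu_j't+\phi_j)\big].\tag{4}$$
Here $a_j>0$ and $\phi_j$ are arbitrary, and the offset is present exactly when $m=n$. This input has $r=n_\theta$, all its lines other than the offset are overlapped, and no $D\in\mathcal D$ is invisible. In particular, it is informative.

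*Proof.* The map $\boldsymbol\theta\mapsto\mathbf L(G)$ is continuous from a nonempty open subset of $\mathbb R^{n_\theta}$ to a real space of dimension $r$. By invariance of domain, it is not injective if $r<n_\theta$.

The $\nu_j$ are distinct points of $(0,\Omega/2)$, and $\nu_j'-\nu_j=j\Omega$. Apart from the offset, the lines of (4) are therefore the $n$ sets $\{\mathrm i\nu_j,\mathrm i\nu_j'\}$ and their conjugates.

Put $\kappa=\Omega^2/2=\nu_j\nu_j'$. The involution $p\mapsto-\kappa/p$ exchanges the two points of each of these lines and fixes $\pm\mathrm i\sqrt\kappa$. Suppose that $D=B/A\in\mathcal D$ is invisible. Then $D(p)=D(-\kappa/p)$ at the $4n+2$ distinct points $\pm\mathrm i\nu_j$, $\pm\mathrm i\nu_j'$ and $\pm\mathrm i\sqrt\kappa$. Define
$$\tilde A(p)=p^{2n}A(-\kappa/p),\qquad \tilde B(p)=p^{2n}B(-\kappa/p).$$
The polynomial $B\tilde A-\tilde BA$ has degree at most $4n$ and vanishes at those points, so it is zero. The roots of $\tilde A$ have positive real part. Hence $A$ and $\tilde A$ are coprime, and $A$ divides $B$.

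If $m=n-1$, this contradicts $\deg B<2n$. If $m=n$, it makes $D$ a nonzero constant, whereas the offset forces $D(0)=0$. ∎

The input (4) relies on an exact phase relation within each pair of sinusoids. The next section shows that for $n\ge2$ some exact relation is unavoidable.

## IV. The threshold for random phases

The two theorems in this section form Contribution C2.

### A. A lower bound for all frequencies and amplitudes

The numerator of $D$ can be used to cancel $n_\theta-1$ lines. The idea of the lower bound is that the denominator can cancel further lines, provided they are overlapped. Two stable poles placed near two points of the same line can be detuned so that their contributions cancel.

**Theorem 4.1.** Fix $h$, the frequencies and the amplitudes in (1), and suppose that
$$s<n_\theta\quad\text{and}\quad r<n_\theta+2\lfloor n/2\rfloor.\tag{5}$$
Then the input is uninformative for almost all $(\phi_1,\dots,\phi_M)$.

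*Proof.* We construct an invisible function to which Lemma 2.1(b) applies.

*Step 1: Splitting the lines.* Let $\mu=2\lfloor n/2\rfloor$. If there are at most $\mu$ overlapped lines, let $J$ contain all of them. Otherwise, the number of overlapped lines with $C\ne\bar C$ is even and at least $\mu-1$, hence at least $\mu$. In that case, let $J$ consist of $\mu/2$ conjugate pairs of such lines.

Put $K=\mathcal L\setminus J$. Both $J$ and $K$ are closed under conjugation, and (5) gives
$$|J|\le\mu,\qquad |K|\le n_\theta-1.$$
Let $Y=\{z_C,z_C':C\in J\}$. This set has $2|J|$ elements, is closed under conjugation, and does not contain $0$. Hence the space
$$\mathcal T=\{\boldsymbol\tau\in\mathbb R^Y:\tau_{\bar z}=-\tau_z\text{ for all }z\in Y\}$$
has dimension $|J|$. For $\varepsilon\in\mathbb R$ and $\boldsymbol\tau\in\mathcal T$, set $\gamma_z=1+\mathrm i\tau_z$ and
$$A_{\varepsilon,\boldsymbol\tau}(p)=\prod_{j=1}^{2n-2|J|}(p+j)\prod_{z\in Y}(p-z+\varepsilon\gamma_z).\tag{6}$$
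This polynomial is real and monic of degree $2n$, and it is Hurwitz for $\varepsilon>0$. At $\varepsilon=0$ it equals a polynomial $A_*$ that does not depend on $\boldsymbol\tau$. The roots of $A_*$ are distinct, and none belongs to a line in $K$.

*Step 2: Cancelling the lines in $K$.* For $A$ near $A_*$, we seek a monic $B$ of degree $n_\theta-1$ such that
$$\begin{aligned}L_C(B/A)&=0&&(C\in K),\\ B(j)&=0&&(j=1,\dots,n_\theta-1-|K|).\end{aligned}\tag{7}$$
This is a square linear system in the lower coefficients of $B$. We claim that, for almost all phases, it is nonsingular at $A=A_*$ and its solution $B_*$ is coprime with $A_*$.

Let $\Delta$ be the determinant at $A_*$. By Cramer's rule, $\Delta$ and the quantities $\Delta B_*(w)$, for the roots $w$ of $A_*$, are Laurent polynomials in the variables $\xi_\ell=e^{\mathrm i\phi_\ell}$. A nonzero Laurent polynomial vanishes only on a null subset of the torus. It therefore suffices to find nonzero complex values of the $\xi_\ell$ at which none of these polynomials vanishes.

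By (3), the points $z_C$ of the overlapped lines $C\in K$ belong to different sinusoids. Sending the corresponding $\xi_\ell$ to $0$ or $\infty$, we can make all these $c_{z_C}$ tend to infinity while every other $c_z$ stays bounded. For a clean line, write $z_C$ for its only point.

Divide the equation of each $C\in K$ by $c_{z_C}$. In the limit it becomes $B(z_C)/A_*(z_C)=0$. The limiting system prescribes $n_\theta-1$ distinct roots of $B$, so it is nonsingular, with solution
$$\prod_{C\in K}(p-z_C)\prod_{j=1}^{n_\theta-1-|K|}(p-j).$$
This polynomial shares no root with $A_*$. Both properties persist near the limit, which proves the claim.

Fix real phases for which the claim holds. For $(\varepsilon,\boldsymbol\tau)$ in a neighborhood of $\{0\}\times\mathcal T$, the system (7) with $A=A_{\varepsilon,\boldsymbol\tau}$ has a unique solution $B_{\varepsilon,\boldsymbol\tau}$, which depends smoothly on $(\varepsilon,\boldsymbol\tau)$. It is real, because conjugating its coefficients gives another solution. Write $D=B_{\varepsilon,\boldsymbol\tau}/A_{\varepsilon,\boldsymbol\tau}$.

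*Step 3: Cancelling the lines in $J$.* This step is void if $J$ is empty. For $z\in Y$ and small $\varepsilon\ne0$, (6) gives
$$c_zD(z)=\frac{\alpha_z(\varepsilon,\boldsymbol\tau)}{\varepsilon\gamma_z},$$
where $\alpha_z$ is smooth across $\varepsilon=0$ and
$$\alpha_z(0,\boldsymbol\tau)=\alpha_z^*:=c_z\frac{B_*(z)}{(dA_*/dp)(z)}\ne0.$$

The polynomial $B_*$ does not depend on the phases of the sinusoids that make up the lines in $J$. For $C\in J$, the argument of $c_{z_C}/c_{z_C'}$ is either $\pm\phi_\ell\pm\phi_{\ell'}$ with $\ell\ne\ell'$, or $\pm2\phi_\ell$. After discarding a further null set of phases, we thus have
$$\alpha^*_{z_C}/\alpha^*_{z_C'}\notin\mathbb R\qquad(C\in J).\tag{8}$$

For $C\in J$, abbreviate $z=z_C$ and $z'=z_C'$, and define
$$\begin{aligned}F_C(\varepsilon,\boldsymbol\tau)&=\varepsilon\gamma_z\gamma_{z'}L_C(D)\\ &=\alpha_z\gamma_{z'}+\alpha_{z'}\gamma_z+\varepsilon\gamma_z\gamma_{z'}\sum_{w\in C\setminus\{z,z'\}}c_wD(w).\end{aligned}$$
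The second expression is smooth across $\varepsilon=0$, since $A_*(w)\ne0$ at each point $w$ in the sum. Also $F_{\bar C}=\overline{F_C}$, so $\mathbf F=(F_C)_{C\in J}$ takes values in $\mathbb V(J)$. At $\varepsilon=0$,
$$F_C(0,\boldsymbol\tau)=\alpha_z^*+\alpha_{z'}^*+\mathrm i\big(\alpha_z^*\tau_{z'}+\alpha_{z'}^*\tau_z\big).$$

This is affine in $\boldsymbol\tau$. Its linear part is injective, by (8) and because the entries of $\boldsymbol\tau$ are real. Since $\dim\mathcal T=\dim\mathbb V(J)$, the linear part is bijective. Hence $\mathbf F(0,\cdot)$ has a zero at which its derivative is invertible. The implicit function theorem gives a smooth $\boldsymbol\tau(\varepsilon)$ with $\mathbf F(\varepsilon,\boldsymbol\tau(\varepsilon))=\mathbf 0$ for small $\varepsilon$.

*Step 4: Conclusion.* Take $\varepsilon>0$ small and $\boldsymbol\tau=\boldsymbol\tau(\varepsilon)$. Then $D\in\mathcal D$, and $D$ is invisible by Steps 2 and 3. By continuity, its denominator has distinct roots and is coprime with its numerator. If $n$ is odd, then $|J|\le n-1$, so (6) has at least two real roots. Lemma 2.1(b) completes the proof. ∎

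### B. A design that attains the bound

The preceding proof spends two poles on each line in $J$. We now construct an input for which one nearby pole is never enough. The reason is that a stable pole produces a phase lag of less than $\pi$ and cannot produce a phase lead.

**Theorem 4.2.** For any $h>0$, let $g=\lfloor3n/2\rfloor$ and $\nu_j=\big(13nj+\frac{j}{2g+1}\big)\Omega$. Consider
$$u(t)=a_0+\sum_{j=1}^g\Big[a_j\cos(\nu_jt+\phi_j)+a_j'\cos\big((\nu_j+\Omega)t+\phi_j'\big)\Big],\tag{9}$$
where $a_j>0$, $a_j'\ge0$, and the offset is present exactly when $m=n$. Then $r=n_\theta+2\lfloor n/2\rfloor$. If
$$\phi_j'-\phi_j\in[\pi/4,\,3\pi/4]\pmod{2\pi},\qquad j=1,\dots,g,\tag{10}$$
then no $D\in\mathcal D$ is invisible, and the input is informative.

*Proof.* Modulo $\Omega$, the $j$th pair of sinusoids has frequencies $\pm j\Omega/(2g+1)$. These $2g$ values are distinct and nonzero, which gives the stated value of $r$.

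Let $I_j$ be the segment from $\mathrm i\nu_j$ to $\mathrm i(\nu_j+\Omega)$, and let $U_j$ be the set of complex numbers at distance less than $6n\Omega$ from $I_j$. Consecutive segments are more than $12n\Omega$ apart, and $\nu_1>6n\Omega$. The sets $U_j$ are thus disjoint and lie in the half-plane $\operatorname{Im}p>0$.

Suppose that $D=B/A\in\mathcal D$ is invisible, and count roots with multiplicity. The real polynomial $A$ has at most $n$ roots in that half-plane. The real polynomial $B$ has at most $n-1$ roots there, because either $\deg B\le2n-1$, or $\deg B=2n$ and the offset forces $B(0)=0$.

Consequently, at most $n-1$ of the sets $U_j$ contain a root of $B$, and at most $\lfloor n/2\rfloor$ contain two or more roots of $A$. Since $g=n+\lfloor n/2\rfloor$, some $U_j$ contains no root of $B$ and at most one root of $A$. Fix this $j$. The function $D$ does not vanish on $I_j$, so invisibility requires $a_j'>0$.

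Follow a continuous argument of $D(\mathrm i\omega)$ as $\omega$ increases from $\nu_j$ to $\nu_j+\Omega$. For a root $w\notin U_j$ of $A$ or $B$,
$$\Big|\frac{d}{d\omega}\arg(\mathrm i\omega-w)\Big|\le\frac1{|\mathrm i\omega-w|}\le\frac1{6n\Omega}.$$
There are at most $4n$ such roots, so together they change $\arg D$ by at most $2/3<\pi/4$ in absolute value. A root of $A$ inside $U_j$ has negative real part, so it decreases $\arg D$ by an amount in $(0,\pi)$. The total change of $\arg D$ therefore lies in
$$(-5\pi/4,\ \pi/4).\tag{11}$$

On the other hand, invisibility on the $j$th line means that
$$\frac{D(\mathrm i(\nu_j+\Omega))}{D(\mathrm i\nu_j)}=-\frac{a_j}{a_j'}\,e^{-\mathrm i(\phi_j'-\phi_j)}.$$
By (10), every argument of this number lies in $[\pi/4,3\pi/4]+2\pi\mathbb Z$. That set is disjoint from (11), a contradiction. ∎

**Corollary 4.1.** Consider inputs with $s<n_\theta$, fixed amplitudes, and independent phases that are uniform on $[0,2\pi)$. The smallest number of lines for which such an input can be informative with positive probability is exactly $n_\theta+2\lfloor n/2\rfloor$.

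*Proof.* Theorem 4.1 gives the lower bound. If all $a_j'>0$ in (9), then $s\le1<n_\theta$, and (10) holds with probability $4^{-g}$. ∎

**Remark 4.1.** Theorem 4.1 also restricts deterministic designs. Under (5), any informative input can be made uninformative by an arbitrarily small error in its phases. At the threshold, the design (9) with $\phi_j'-\phi_j=\pi/2$ tolerates an error of $\pi/8$ in every phase, for all positive amplitudes.

## V. From positive probability to probability one

We now ask when the amplitudes and phases need no design at all. The answer, Contribution C3, depends on the frequencies only through $r$ and $s$.

**Theorem 5.1.** Fix $h$ and $Z$.

(a) The input is informative for almost all amplitudes and phases if and only if
$$s\ge n_\theta\quad\text{or}\quad r\ge n_\theta+2n.$$
If neither inequality holds, there is a nonempty open set of amplitudes and phases, each of which gives identical sampled responses for two distinct models with only real poles.

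(b) The input is informative for all amplitudes and phases if and only if $s\ge n_\theta$.

*Proof.* The case $s\ge n_\theta$ was settled in Section II, so assume $s<n_\theta$. Let $S(p)=\prod(p-z)$, where $z$ runs over the points of the clean lines. This is a real polynomial of degree $s$.

*Sufficiency in (a).* Let $r\ge n_\theta+2n$. For a set $E\subseteq\mathcal L$ closed under conjugation, let $X_E$ be the set of pairs $(A,B)$ in the definition of $\mathcal D$ such that:

- the coefficient vector of $B$ has unit Euclidean norm;
- $E$ is exactly the set of lines on which $B$ vanishes identically.

Suppose that $X_E$ is nonempty. The polynomials in $\mathcal P_{n_\theta}$ that vanish on all lines of $E$ then form a subspace of dimension at most $n_\theta-|E|$. The set $X_E$ is open in the product of $\mathbb R^{2n}$ with the unit sphere of this subspace. It is thus a manifold of dimension at most $2n+n_\theta-|E|-1$.

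For each $(A,B)\in X_E$, with $D=B/A$, the real-linear map
$$\mathbb V(Z)\to\mathbb V(\mathcal L\setminus E),\qquad\mathbf c\mapsto(L_C(D))_{C\notin E}$$
is surjective. Indeed, a target $\mathbf y$ is reached by taking $c_z=y_C\overline{D(z)}/\sum_{w\in C}|D(w)|^2$ on each line $C\notin E$, and $c_z=0$ elsewhere.

The triples $(A,B,\mathbf c)\in X_E\times\mathbb V(Z)$ with $\mathbf L(D)=\mathbf 0$ therefore form a smooth manifold of dimension at most
$$(2n+n_\theta-|E|-1)+|Z|-(r-|E|)<|Z|.$$
Its projection to $\mathbb V(Z)$ has measure zero. There are finitely many sets $E$, and invisibility is unaffected by scaling $B$. Hence almost no $\mathbf c$ admits an invisible function, and Lemma 2.1(a) applies.

*Necessity in (a).* Let $r<n_\theta+2n$. Put $q=r-s$ and $d=n_\theta+2n-1-s$, so that $q\le d$. For monic $A$ and $Q$ of degrees $2n$ and $n_\theta-1-s$, let $W=AQ$, which has degree $d$. For each overlapped line, define a functional on the complex polynomials $T$ of degree at most $d$ by
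$$\Lambda_C(T)=T(z_C)W(z_C')-T(z_C')W(z_C).$$

If complex $A$ and $Q$ are allowed, we may take $W=(p-1)^{d-q}\prod_C(p-z_C)$, with the product over the overlapped lines. Each $\Lambda_C$ is then a nonzero multiple of evaluation at $z_C$, so these $q$ functionals are linearly independent. Thus some $q\times q$ minor of their matrix is a nonzero polynomial in the coefficients of $A$ and $Q$.

Such a polynomial cannot vanish on a nonempty real open set. We can therefore fix real $A$ and $Q$ such that the $\Lambda_C$ are independent, $A$ has distinct negative real roots, and $Q$ has no root in $Z$ or in common with $A$.

Let $B=SQ$ and $D=B/A$. Define $\mathbf c^*\in\mathbb V(Z)$ by $c_z^*=1$ on clean lines,
$$c^*_{z_C}=\frac1{(z_C-z_C')D(z_C)},\qquad c^*_{z_C'}=\frac1{(z_C'-z_C)D(z_C')}$$
on overlapped lines, and $c_z^*=0$ at all other points. With these coefficients, $\mathbf L(D)=\mathbf 0$.

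We show that the derivative of $\mathbf L(B/A)$ with respect to $(A,B)$ is surjective at this point. Variations $\dot A\in\mathcal P_{2n}$ and $\dot B\in\mathcal P_{n_\theta}$ change $D$ to first order by $P/A^2$, where $P=\dot BA-B\dot A$. By coprimality, the map $(\dot A,\dot B)\mapsto P$ is injective, so it is onto $\mathcal P_{n_\theta+2n}$.

Consider the $r$ functionals $P\mapsto L_C(P/A^2)$ on complex polynomials of degree less than $n_\theta+2n$. At $P=ST$ with $\deg T\le d$, those of the clean lines vanish, and those of the overlapped lines equal
$$\frac{\Lambda_C(T)}{(z_C-z_C')W(z_C)W(z_C')}.$$
A linear relation among the $r$ functionals can thus involve only clean lines. Their functionals are nonzero multiples of distinct point evaluations, so the relation is trivial.

Every target in $\mathbb V(\mathcal L)$ is therefore reached by a complex $P$. By conjugate symmetry, it is also reached by the polynomial formed from the real parts of the coefficients of $P$. This proves surjectivity.

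By the implicit function theorem, every $\mathbf c$ near $\mathbf c^*$ has an invisible function whose denominator and numerator are close to $A$ and $B$. The two polynomials remain coprime, and the roots of the denominator remain distinct, real and negative. Lemma 2.1(b) and its proof give two models with real poles and identical sampled responses. The vectors near $\mathbf c^*$ with no zero entry form the required open set.

*Necessity in (b).* Take $D=S/\prod_{j=1}^{2n}(p+j)$. Set $c_z=1$ on clean lines and
$$c_z=\Big[D(z)\prod_{w\in C\setminus\{z\}}(z-w)\Big]^{-1}$$
for $z$ in an overlapped line $C$. Then $\mathbf c\in\mathbb V(Z)$ has no zero entry. On an overlapped line, $L_C(D)$ is the sum of the residues of $1/\prod_{w\in C}(p-w)$, which is zero because $|C|\ge2$. On clean lines $D$ vanishes. Hence $D$ is invisible, and Lemma 2.1(b) applies. ∎

**Remark 5.1.** Suppose that an input is one clean line short, so that $s=n_\theta-1$. By Theorem 4.1, random phases cannot succeed with positive probability unless there are at least $2\lfloor n/2\rfloor+1$ overlapped lines. By Theorem 5.1, almost all amplitudes and phases succeed precisely when there are at least $2n+1$.

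## VI. Examples

### A. A first-order model

Let $n=1$, $m=0$, $h=2\pi/3$ and $u(t)=1+\cos t-\cos2t$. The lines are $\{0\}$, $\{\mathrm i,-2\mathrm i\}$ and $\{-\mathrm i,2\mathrm i\}$, so three lines are available for two parameters. Nevertheless, both $G(p)=1/(p+1)$ and $G(p)=2/(p+2)$ satisfy
$$G(0)=1,\qquad G(\mathrm i)-G(-2\mathrm i)=\frac{3-9\mathrm i}{10}.$$
By (2), their steady-state outputs agree at every sampling instant.

### B. The overlapped experiment of [1]

The parametric study in [1, Sec. V-B] uses an offset and the frequencies $\pi/3$, $\pi$, $7\pi/2$ and $5\pi$, with unit amplitudes and random phases. For $h=0.5$, this gives $r=7$ and $s=5$, and the counting rule allows up to seven parameters.

Consider the strictly proper third-order models, for which $n_\theta=6$. Since $s<6$ and $r<8$, Theorem 4.1 applies. With probability one over the phases, two distinct stable third-order systems produce the same sampled output. Deleting the sinusoid at $5\pi$ gives $s=7$, so the resulting input is informative for all phases.

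This does not conflict with the conditional theorem in [1]. Nor does it conflict with the simulations there, which concern one true system in a different six-parameter structure. It shows that the count of seven lines does not guarantee consistency throughout a six-parameter model set.

## VII. Conclusions

For stable strictly proper models of order $n$, and inputs with fewer than $2n$ clean lines, the classical requirement of $2n$ lines splits into three. The minimum is $2n$ for an exactly tuned input, $2\lfloor3n/2\rfloor$ for success with positive probability under random phases, and $4n$ for success with almost all amplitudes and phases. A direct feedthrough term raises each of these counts by one.

These thresholds concern the separation of all models in $\mathcal M$. The systems constructed in Theorem 4.1 depend on the input and may be lightly damped, so a prescribed true system, or a known stability margin, may require fewer lines. Two questions remain open: the thresholds for a prescribed relative degree above one, and which frequency sets between the second and third thresholds succeed with positive probability.
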